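# Concentrated Features Allow Differentially Private Generation with Fewer Images than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Image generators usually have far more parameters than a private dataset has images. In this regime, private mean embeddings guarantee only that certain moments are matched. General guarantees in a true metric need about $p/\epsilon$ images for a generator with $p$ bits of parameters.

We show that concentration of measure removes this barrier. Suppose the features of the private data form an unlabeled mixture of $k$ modes, with arbitrary weights, and that Lipschitz functions fluctuate on a scale $L$ within each mode. A small constant fraction of arbitrary outliers is allowed. For every class of $e^p$ generators, we give an $(\epsilon,\delta)$-differentially private mechanism that competes with the best generator in Wasserstein distance. It reaches any fixed accuracy from $\widetilde O((Lp+k)/\epsilon)$ images. For isoperimetric features in dimension $D$, where $L\asymp D^{-1/2}$, this saves a factor of $\sqrt D$. Privacy holds for all datasets.

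The term $Lp/\epsilon$ is optimal up to logarithms. There are also simple generators that our mechanism learns from $\widetilde O(\sqrt D/\epsilon)$ images, but for which a single privatized mean embedding needs exponentially many. Our results concern sample complexity: the mechanism takes exponential time.

## 1 INTRODUCTION

A generator trained with differential privacy (DP) can be sampled indefinitely at no further privacy cost. For images, the difficulty is that useful generators are large and private datasets are comparatively small.

Harder et al. (2023) approach this problem with DP-MEPF. Their method maps each image to $D$ perceptual features learned on public data, adds Gaussian noise once to the mean feature vector, and fits a generator to the result. They show that the noise has little effect on the maximum mean discrepancy (MMD) once the number $m$ of private images is well above $\sqrt D/\epsilon$. The square root matters, since their CIFAR-10 experiments have $D\approx300{,}000$ and $m=50{,}000$. As they point out, however, their MMD is not a metric. Whether the generated distribution is faithful to the private one is a question they address only experimentally.

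Existing guarantees in a true metric do not reach this regime. Nonparametric methods need a number of images exponential in the dimension of the data. Private hypothesis selection handles any class of $e^p$ generators, but its error contains the term $p/(\epsilon m)$, which is vacuous unless there are more images than parameters.

Can an arbitrary generator class be learned privately, in a true metric, from fewer images than it has parameters? We show that it can, provided the features concentrate within each mode of the data. Bubeck & Sellke (2021) use this data model to study overparameterized networks without privacy. With $k$ modes and concentration scale $L$, we replace $p/(\epsilon m)$ by
$$
\widetilde O\!\left(\frac{Lp+k}{\epsilon m}\right).
$$
When $L\asymp D^{-1/2}$, $p\asymp D$ and $k$ is small, this is the $\sqrt D/(\epsilon m)$ rate of DP-MEPF, now in Wasserstein distance. More generally, $m$ images support nearly $\epsilon m\sqrt D$ parameters. We assume nothing about the generator architecture.

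The starting point is to calibrate a selection rule to the fluctuation scale $L$ instead of the diameter of the feature space. Such a rule barely notices when an image is redrawn from its own mode. It is still not private: it can reveal outliers and members of rare modes, even on typical datasets. We cannot simply remove these images, since we do not know the modes. Our mechanism instead samples a subset of the data, and penalizes each subset by the number of abrupt changes in the output that a sequence of deletions can cause. This gives worst-case privacy. A decoupling inequality then bounds the number of abrupt changes along all deletion sequences at once.

## 2 BACKGROUND

**Features and generators.** Fix a feature extractor, for instance one trained on public data, scaled to take values in the unit ball of $\mathbb R^D$. A record $x_i$ is the feature vector of one private image, and $P$ is its distribution. A generator $\theta\in\Theta$ induces a distribution $Q_\theta$ of features. We assume $|\Theta|\le e^p$ with $p\ge1$; for a network, $p$ can be taken to be the number of trainable bits.

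**Wasserstein distance.** Write $Pf=\mathbb E_{x\sim P}f(x)$, and let
$$
W(P,Q)=\sup_{f\ 1\text{-Lipschitz}}|Pf-Qf|,\qquad \mathrm{OPT}=\min_{\theta\in\Theta}W(P,Q_\theta).
$$
The metric $W$ is at most $2$. It bounds the MMD of the features and the change in any $1$-Lipschitz downstream loss. The FID-type score computed from the same features is at most $2W$, because it is at most the squared $2$-Wasserstein distance (Gelbrich, 1990).

**Concentration.** A distribution $P$ is *$L$-concentrated* if
$$
\mathbb E_{x\sim P}\,e^{t(f(x)-Pf)}\le e^{t^2L^2/2}\qquad\text{for all $1$-Lipschitz $f$ and all }t\in\mathbb R .
$$
Every distribution on the unit ball is $1$-concentrated. The uniform distribution on the sphere is $O(D^{-1/2})$-concentrated. The image of a standard Gaussian under an $L$-Lipschitz map is $L$-concentrated (see Boucheron et al., 2013).

We call $P$ an *$(L,k,\gamma)$-mixture* if $P=\sum_{c=0}^kw_cP_c$, where $P_1,\dots,P_k$ are $L$-concentrated, $P_0$ is arbitrary, and $w_0\le\gamma$. The weights and components are unknown, and the records carry no labels. Throughout, $0<L\le1$ and $k\ge1$.

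**Differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$
\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta
$$
for every event $E$ and all datasets $S,S'$ that differ by replacing one record. Running an $(\epsilon_0,\delta_0)$-DP mechanism on $n$ of the $m$ records, sampled without replacement, is $\big(\log(1+\frac nm(e^{\epsilon_0}-1)),\ \frac nm\delta_0\big)$-DP (Balle et al., 2018).

## 3 METHOD

The mechanism takes $\epsilon,\delta\in(0,1)$ and the parameters $L,k,\gamma$. It keeps a random subsample $S=(x_1,\dots,x_n)$ of size $n=\lfloor e^{-12}\epsilon m\rfloor$. If $n<16$, it returns a fixed generator. Otherwise it sets
$$
R=\lceil\log(n/\delta)\rceil,\qquad \rho=e^{-R},\qquad \beta=\frac1{40LR^{3/2}},
$$
$$
H=L\sqrt{6np}+\sqrt{kn}+\gamma n+\sqrt{2nR},\qquad \Delta=\lceil18H+50kR^2\rceil .
$$
Thus $\rho\le1/n\le1/16$. We have not optimized constants.

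For an index set $U$, we write $U+i$ and $U-i$ for adding and removing an index, and $\mathbb E_{T\subseteq U}$ for the average over all subsets of $U$.

### 3.1 A selector calibrated to the concentration scale

**Step 1: score the generators.** For each pair of distinct generators, fix a $1$-Lipschitz function that attains their Wasserstein distance and vanishes at the origin. Let $\mathcal F$ consist of these functions and the constant $1$. Then $|\mathcal F|\le e^{2p}$, and $|f|\le1$ for every $f\in\mathcal F$.

For a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\max_{f\in\mathcal F}|\nu f|$. For $T\subseteq[n]$, let $\mu_T$ be the counting measure of the records in $T$, so that $\mu_Tf=\sum_{i\in T}f(x_i)$. Define two distributions on $\Theta$:
$$
A_T(\theta)\propto\exp\Big(-\tfrac\beta2\big\|\mu_T-|T|\,Q_\theta\big\|_{\mathcal F}\Big),\qquad B_U=\mathbb E_{T\subseteq U}A_T. \tag{1}
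$$
The exponent and the logarithm of the normalizer are each $\beta/2$-Lipschitz in every record. Hence $\log A_T(\theta)$ is $\beta$-Lipschitz in every record.

An ordinary exponential mechanism would need $\beta=O(1)$ here. Our $\beta$ is nearly $1/L$. The averaging in $B_U$ blurs the number of records in each well-populated mode.

### 3.2 Privatization by counting pivotal deletions

**Step 2: score the subsets.** Call $i\in U$ *pivotal for $U$* if
$$
\sum_\theta\big(B_U(\theta)-16B_{U-i}(\theta)\big)_+>\rho .
$$
Consider deleting at most $j$ records from $U$, one at a time. Let $r_j(U)$ be the largest possible number of these deletions that remove a record pivotal for the current set. Define the *stability weight* and the *imbalance* of $U$ by
$$
V(U)=\max_{0\le j\le\Delta}e^{j}\rho^{\,r_j(U)},\qquad b(U)=\|\mu_U-\mu_{[n]\setminus U}\|_{\mathcal F}.
$$

**Step 3: sample.** Give each $U\subseteq[n]$ the weight $2^{-n}e^{-b(U)}V(U)$, and give a failure symbol $\bot$ the weight $1/\rho$. Draw one outcome in proportion to these weights. If it is a set $U$, draw a uniform subset $T\subseteq U$ and release $\hat\theta\sim A_T$. If it is $\bot$, release a fixed generator. The sets $U$ and $T$ stay secret.

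The penalty $\rho^{r_j(U)}$ makes any given record unlikely to be pivotal for the sampled set. The factor $e^{-b(U)}$ keeps that set representative of the data.

## 4 THEORETICAL ANALYSIS

We state the results with $\widetilde O$ hiding powers of $\log(m/\delta)$. Appendix A gives the finite-sample version of the main bound and all proofs.

**Theorem 4.1.** *The mechanism is $(\epsilon,\delta)$-DP on all datasets. If the records are drawn independently from an $(L,k,\gamma)$-mixture $P$, then*
$$
\mathbb E\,W(P,Q_{\hat\theta})\le3\,\mathrm{OPT}+O\!\left(\gamma+L\sqrt{\frac p{\epsilon m}}\right)+\widetilde O\!\left(\sqrt{\frac k{\epsilon m}}+\frac{Lp}{\epsilon m}\right).
$$

Apart from the last term and logarithms, this is the usual non-private bound for minimum distance estimation from $\epsilon m$ samples. Any fixed accuracy above $3\,\mathrm{OPT}+O(\gamma)$ is reached with $m=\widetilde O((Lp+k)/\epsilon)$. The number of modes enters additively, and their weights can be arbitrarily uneven. The feature dimension does not appear.

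The same proof applies to learning with non-convex losses. Given any $e^p$ losses that are $1$-Lipschitz in the record and bounded by $1$ in absolute value, the mechanism selects one whose expected excess risk is bounded by the terms following $3\,\mathrm{OPT}$ (Appendix A.4).

The privacy term cannot be improved, even by mechanisms that may output a distribution outside the class.

**Proposition 4.2.** *Let $d,k\ge1$, $L=(2d)^{-1/2}$, $p=15kd$, $\epsilon\le1$ and $\delta\le\epsilon/\sqrt d$. For every $m$ there is a class of at most $e^p$ generators such that every $(\epsilon,\delta)$-DP mechanism with output $\hat Q$ satisfies, on some $(L,k,0)$-mixture $P$,*
$$
\mathbb E\,W(P,\hat Q)\ge3\,\mathrm{OPT}+\Omega\big(\min\{1,\ Lp/(\epsilon m)\}\big).
$$

For these parameters, the two bounds agree up to logarithms throughout the overparameterized regime $p\ge\epsilon m$.

One might hope to obtain Theorem 4.1 from DP-MEPF with a better feature map, or from a sharper analysis of pure DP selection. Neither is possible.

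**Proposition 4.3.** *There is a constant $c>0$ such that the following holds for all large $d$ divisible by $6$. There is a family $\{P_\theta:\theta\in[0,1)^d\}$ on the unit sphere of $\mathbb R^{2d}$, each member an $O(d^{-1/2})$-Lipschitz image of a standard Gaussian, with these properties.*

1. *For every fixed $\alpha>0$, our mechanism learns every $P_\theta$ to expected error $\alpha$ from $\widetilde O(\sqrt d/\epsilon)$ records.*
2. *Let $\theta$ be uniform. Let $\psi$ be any fixed feature map, of any dimension, with $\|\psi\|\le1$. Let $\hat Q$ be computed from $\frac1m\sum_i\psi(x_i)+\mathcal N(0,\frac{4\sigma^2}{m^2}I)$, where $\sigma\ge1/10$. If $m\le e^{cd}$, then $\Pr[W(P_\theta,\hat Q)\le10^{-4}]\le e^{-cd}$.*
3. *For uniform $\theta$, every $(\epsilon,0)$-DP mechanism has $\Pr[W(P_\theta,\hat Q)\le10^{-4}]\le e^{\epsilon m}2^{-d}$.*

These generators are shallow sparse networks in which only a bias vector is unknown. The map $\psi$ may be designed with full knowledge of the family.

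## 5 RELATED WORK

Private generation from a single mean embedding was developed with random features (Harder et al., 2021), perceptual features (Harder et al., 2023) and neural tangent features (Yang et al., 2023). These works bound errors in MMD. Private synthetic data with Wasserstein guarantees has been studied without a generator class (He et al., 2023; He, 2026), at rates of roughly $(\epsilon m)^{-1/d}$ in ambient or intrinsic dimension $d$.

Private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021) combines minimum distance estimation (Yatracos, 1985) with the exponential mechanism (McSherry & Talwar, 2007). Equation (1) is the Wasserstein form of that construction at a much lower temperature. Afzali et al. (2026a) show that learnable distribution classes are privately learnable; our question is how far below $p$ the sample size can go. Bombari & Mondelli (2024) show that overparameterization need not hurt private gradient descent in random features regression. Their algorithm is efficient, but their analysis is specific to that model.

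Our data model, apart from the outliers, and the sampling bound in Lemma A.5 follow Bubeck & Sellke (2021). Seddik et al. (2020) model deep features of generated images as concentrated vectors.

The closest work in technique is Ghazi et al. (2023). When each user holds $s$ independent examples, they save a factor of about $\sqrt s$ in the number of users. Following Cummings et al. (2016), they show that output log-probabilities concentrate, and they then test privately for stability under deletions. Lemma A.2 uses the same concentration idea, and we expect that their method could be adapted to the case $k=1$, $\gamma=0$. Their test requires that, after a few records are discarded, every small deletion be harmless. This can fail when there are many rare modes or outliers. Counting pivotal deletions, and bounding that count, is what gives a cost additive in $k$ and $\gamma$.

Several other ingredients have precedents. Subsampling hides membership in a crowd (Gehrke et al., 2012). Comparing deletion depths across neighboring datasets underlies the shifted inverse mechanism and its black-box extensions (Fang et al., 2022; Linder et al., 2025); see Afzali et al. (2026b) for black-box evaluation in high dimensions. A heavily weighted failure symbol appears in sparse selection (Ghazi et al., 2020). Our subset weights resemble the random-cluster model (Fortuin & Kasteleyn, 1972). Lemma A.3 combines decoupling by random selectors (see de la Peña & Giné, 1999) with an entropy argument.

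Proposition 4.2 is a standard fingerprinting argument (Dwork et al., 2015; Cai et al., 2021). Proposition 4.3 borrows the use of codes with large dual distance from Khot & Naor (2006).

## 6 DISCUSSION

Theorem 4.1 identifies two ways in which public data can lower the privacy cost of generation. It can reduce $p$, by leaving less of the generator to be learned. It can also reduce $L$, by providing features that fluctuate little within a mode. The number of features carries no cost of its own.

The mechanism takes exponential time and has large constants, so it is not a replacement for DP-MEPF in practice. It needs upper bounds on $L$, $k$ and $\gamma$, although wrong values affect only accuracy. We have not measured these quantities for real perceptual features, and the gain is small if $L$ is close to $1$. The sampling terms in our bound involve $\epsilon m$ where one would hope for $m$. We also leave open whether it suffices for the generators to be concentrated when $P$ is merely close to one of them in $W$.

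## 7 BROADER IMPACT STATEMENT

The mechanism protects rare modes by tending to leave them out, and a small Wasserstein error does not ensure that small groups are represented. The privacy guarantee does not cover any public data used to build the features.

# Supplementary Material

## A Proofs

### A.1 Privacy

**Proposition A.1.** *Steps 1–3 are $(12,24\rho)$-DP as a function of $S$. The full mechanism is $(\epsilon,\delta)$-DP.*

*Proof.* Treat $\bot$ as an output, since replacing it by a fixed generator is post-processing. The output distribution is the normalization of the measure
$$
w_S(\theta)=\mathbb E_{U\subseteq[n]}\big[e^{-b(U)}V(U)B_U(\theta)\big],\qquad w_S(\bot)=1/\rho .
$$
Let $S$ and $S'$ differ at index $i$. For $U\subseteq[n]-i$, put $b_0(U)=\|\mu_U-\mu_{([n]-i)\setminus U}\|_{\mathcal F}$. Both $b(U)$ and $b(U+i)$ are within $1$ of $b_0(U)$. Define
$$
v(\theta)=\mathbb E_{U\subseteq[n]-i}\big[e^{-b_0(U)}V(U)B_U(\theta)\big],\qquad v(\bot)=1/\rho,
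$$
and let $N$ be the total mass of $v$. The quantities $V(U)$ and $B_U$ depend only on the records in $U$, so $v$ is the same for $S$ and $S'$.

A deletion sequence from $U+i$ may begin with $i$. Hence, for $j\ge1$,
$$
r_j(U+i)\ge r_{j-1}(U)+\mathbf 1[i\text{ is pivotal for }U+i].
$$
The term $j=0$ in the definition of $V$ equals $1$. Fix $E\subseteq\Theta$. If $i$ is pivotal, then $V(U+i)\le1+e\rho V(U)$. If it is not, then $V(U+i)\le1+eV(U)$ and $B_{U+i}(E)\le16B_U(E)+\rho$. In both cases,
$$
V(U+i)B_{U+i}(E)\le1+eV(U)\big(16B_U(E)+\rho\big).
$$
Splitting $w_S$ according to whether the subset contains $i$ gives
$$
\frac{v(E)}{2e}\le w_S(E)\le\Big(\frac e2+8e^2\Big)v(E)+\frac12+\frac{e^2}2\rho\,v(\Theta).
$$
Therefore, for every $E\subseteq\Theta\cup\{\bot\}$,
$$
v(E)/6\le w_S(E)\le61\,v(E)+4\rho N,
$$
and the same holds for $S'$. Both total masses lie in $[N/6,\,65N]$. It follows that
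$$
\Pr\nolimits_S[E]\le\frac{366\,v(E)}N+24\rho,\qquad \Pr\nolimits_{S'}[E]\ge\frac{v(E)}{390N}.
$$
Since $366\cdot390<e^{12}$, the first claim holds. The second follows by subsampling, using $n/m\le e^{-12}\epsilon$ and $\rho\le\delta$. ∎

### A.2 Replacing one record within its mode

In Appendices A.2–A.4, $P$ is an $(L,k,\gamma)$-mixture. We generate each record by drawing a hidden label $c_i$ and then $x_i\sim P_{c_i}$. Records with $c_i\ne0$ are *inliers*. In Appendices A.2 and A.3 we condition on all the labels.

For $T\subseteq[n]$ and $c\ge1$, define
$$
G_{T,c}(\theta)=\exp\big(\mathbb E_{x\sim P_c}\log A_{T+x}(\theta)\big),
$$
where $A_{T+x}$ is (1) applied to the records in $T$ together with $x$. By Jensen's inequality, $G_{T,c}$ has mass at most $1$. For an inlier $i\notin T$, put
$$
\operatorname{dev}(T,i)=\sum_\theta\Big[\big(A_{T+i}(\theta)-e\,G_{T,c_i}(\theta)\big)_++\big(G_{T,c_i}(\theta)-e\,A_{T+i}(\theta)\big)_+\Big]\in[0,2].
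$$

**Lemma A.2.** *For all values of the records in $T$, we have $\mathbb E_{x_i}\operatorname{dev}(T,i)\le4e^{-800R^3}$.*

*Proof.* Fix $\theta$ and let $Y=\log\big(A_{T+i}(\theta)/G_{T,c_i}(\theta)\big)$. This is a centered $\beta$-Lipschitz function of $x_i$, so $\mathbb Ee^{tY}\le e^{t^2\beta^2L^2/2}$ for all $t$. For $t\ge1$,
$$
(e^Y-e)_++(1-e^{1+Y})_+\le e^{1+t(Y-1)}+e^{-t(Y+1)}.
$$
With $t=(\beta L)^{-2}=1600R^3$, the right side has expectation at most $(e+1)e^{-800R^3}$. Multiply by $G_{T,c_i}(\theta)$ and sum over $\theta$. ∎

### A.3 Every deletion sequence has few pivotal steps

Lemma A.2 alone is too weak for a union bound over roughly $n^\Delta$ deletion sequences. We need the probability that many records deviate to decay exponentially in their number. These events are dependent, because each record is judged against a context formed by the others. The next lemma uses the fact that the context is a random subset.

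**Lemma A.3 (decoupling).** *Let $x_1,\dots,x_n$ be independent. For each $i$ and each $Z\subseteq[n]-i$, let $E_{i,Z}$ be an event determined by $x_i$ and $x_Z$, with $\Pr[E_{i,Z}\mid x_Z]\le q$. Fix $0<a\le1/e$ and put $\eta=1/(16\log(1/a))$.*

*Call $i$ exposed if $E_{i,Z}$ occurs for more than a fraction $a$ of the sets $Z$. Let $X$ be the number of exposed indices. Then, for all $\lambda\ge0$,*
$$
\mathbb E\,e^{\lambda\eta X/2}\le\exp\big(2nqe^\lambda/a\big).
$$

*Proof.* Call a subset *$u$-random* if it contains each index independently with probability $u$.

Fix the values of all the $x_j$, and fix an index $i$. Let $Z$ be a uniform subset of $[n]-i$, and let $K$ be an independent $2\eta$-random subset of $[n]-i$. Then $J=K\setminus Z$ is $\eta$-random. Define
$$
\pi_i(J)=\Pr\nolimits_Z[E_{i,Z}\text{ occurs}\mid J].
$$

Suppose $i$ is exposed. Let $Z^*$ be uniform among the sets for which $E_{i,Z}$ occurs, independently of $K$, and let $J^*=K\setminus Z^*$. Then $\mathrm{KL}(Z^*\|Z)\le\log(1/a)$.

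Shearer's inequality (Chung et al., 1986) says that the entropy of the coordinates of $Z^*$ in $K$, averaged over $K$, is at least $2\eta$ times the entropy of $Z^*$. Together with data processing and the uniformity of $Z$, it gives
$$
\mathrm{KL}(J^*\|J)\le\mathbb E_K\,\mathrm{KL}(Z^*\cap K\,\|\,Z\cap K)\le2\eta\log(1/a)=\tfrac18 .
$$
By Pinsker's inequality, $J^*$ and $J$ are within total variation $1/4$.

By Bayes' rule, the likelihood ratio of $J^*$ to $J$ is $\pi_i(J)/\Pr_Z[E_{i,Z}\text{ occurs}]$. This ratio is at most $1/2$ wherever $\pi_i(J)\le a/2$. The probability of that region under $J$ is therefore at most twice the total variation distance. Hence
$$
\Pr\nolimits_J[\pi_i(J)>a/2]\ge\tfrac12\qquad\text{for every exposed }i. \tag{2}
$$

Now let $I$ be an $\eta$-random subset of $[n]$, independent of the $x_j$. Let $X'$ count the indices $i\in I$ with $\pi_i(I-i)>a/2$. By (2), $\mathbb E_IX'\ge\eta X/2$.

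The sets $Z$ averaged in $\pi_i(I-i)$ are disjoint from $I$. Thus $\pi_i(I-i)$ depends only on $x_i$ and the variables outside $I$. Conditionally on $I$ and those variables, the quantities $\pi_i(I-i)$ for $i\in I$ are independent, and each has mean at most $q$. By Markov's inequality, each exceeds $a/2$ with probability at most $2q/a$. Jensen's inequality now gives
$$
\mathbb Ee^{\lambda\eta X/2}\le\mathbb Ee^{\lambda X'}\le(1+2qe^\lambda/a)^n\le\exp(2nqe^\lambda/a).\qquad∎
$$

**Proposition A.4.** *For each fixed set $U$ of inliers, with probability at least $1-\rho$,*
$$
r_\Delta(U)\le20kR+\frac{\Delta}{2R}.
$$

*Proof.* Fix a sequence of at most $\Delta$ deletions. It produces nested sets $U=U^0\supset U^1\supset\cdots$, at most $n+1$ in all. For $i\in U$ and $Z\subseteq U-i$, put
$$
h_i(Z)=\max_t\operatorname{dev}(Z\cap U^t,i),\qquad E_{i,Z}=\{h_i(Z)>\rho^2\}.
$$

*Few records are exposed.* By Lemma A.2 and Markov's inequality, Lemma A.3 applies to the records in $U$ with
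$$
q=4(n+1)\rho^{-2}e^{-800R^3},\qquad a=\rho^2,\qquad\eta=\frac1{32R}.
$$
Take $\lambda=512R^3$. Since $8n(n+1)\le\rho^{-3}$, we have $2nqe^\lambda/a\le e^{7R-288R^3}\le1$. Hence $\mathbb Ee^{8R^2X}\le e$, and
$$
\Pr\big[X>\Delta/(2R)\big]\le e^{1-4R\Delta}. \tag{3}
$$
Since $h_i\le2$, every unexposed $i$ satisfies $\mathbb E_Zh_i(Z)\le3\rho^2$.

*An unexposed record in a populated mode is not pivotal.* Consider a step $U^{t-1}=U^t+i$ with $i$ unexposed. Suppose $U^t$ contains a set $J$ of $20R$ unexposed records with label $c_i$. Let $T$ be a uniform subset of $U^t$, and write $G_T=G_{T,c_i}$.

For measures on $\Theta$, write $\nu\le\nu'+[s]$ to mean $\sum_\theta(\nu(\theta)-\nu'(\theta))_+\le s$. By the definition of $\operatorname{dev}$,
$$
\mathbb E_TA_{T+i}\le e\,\mathbb E_TG_T+[3\rho^2].
$$
For $j\in J$, the set $T$ conditioned on $j\notin T$ is distributed as $Z\cap U^t$ for a uniform $Z\subseteq U-j$. Also,
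$$
\mathbb E_T\big[\mathbf 1[j\notin T]\,A_{T+j}\big]=\mathbb E_T\big[\mathbf 1[j\in T]\,A_T\big]\le B_{U^t}.
$$
Since $j$ is unexposed, these two facts give
$$
\mathbb E_T\big[\mathbf 1[j\notin T]\,G_T\big]\le e\,B_{U^t}+[\tfrac32\rho^2].
$$
By Hoeffding's inequality, $|J\setminus T|\ge|J|/4$ except with probability $e^{-|J|/8}\le\rho^2$. Therefore
$$
\mathbb E_TG_T\le\frac4{|J|}\sum_{j\in J}\mathbb E_T\big[\mathbf 1[j\notin T]\,G_T\big]+[\rho^2]\le4e\,B_{U^t}+[7\rho^2].
$$
Combining these bounds,
$$
B_{U^t+i}=\tfrac12B_{U^t}+\tfrac12\mathbb E_TA_{T+i}\le(\tfrac12+2e^2)B_{U^t}+[12\rho^2].
$$
As $\frac12+2e^2<16$ and $12\rho^2\le\rho$, the record $i$ is not pivotal.

*Counting.* A pivotal step therefore deletes either an exposed record, or an unexposed record that leaves fewer than $20R$ unexposed records with its label. There are at most $X$ steps of the first kind. There are at most $20R$ steps of the second kind for each label.

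The number of deletion sequences is at most $(n+1)^\Delta\le e^{2R\Delta}$. By (3) and a union bound, the claim fails with probability at most $e^{1-2R\Delta}\le\rho$. ∎

### A.4 Quality of the private generator

For $U\subseteq[n]$, let
$$
\operatorname{Rad}(U)=\mathbb E_{T\subseteq U}\|2\mu_T-\mu_U\|_{\mathcal F}=\mathbb E_s\max_{f\in\mathcal F}\Big|\sum_{i\in U}s_if(x_i)\Big|,
$$
where the $s_i$ are independent uniform signs. By Jensen's inequality, $\operatorname{Rad}(U)\le\operatorname{Rad}([n])$. Let $n_0$ be the number of outliers.

**Lemma A.5.** *We have $\mathbb E\operatorname{Rad}([n])\le H$ and $\mathbb E\|\mu_{[n]}-nP\|_{\mathcal F}\le2H$. With probability at least $1-2\rho$, both $\operatorname{Rad}([n])\le H$ and $n_0\le H$.*

*Proof.* Outliers contribute at most $\gamma n$ to $\mathbb E\operatorname{Rad}([n])$. For inliers, write $f(x_i)=(f(x_i)-P_{c_i}f)+P_{c_i}f$.

Given the labels and signs, the signed sum of the first terms is subgaussian with variance proxy $nL^2$. Its maximum absolute value over $\mathcal F$ has expectation at most $L\sqrt{2n\log(2|\mathcal F|)}\le L\sqrt{6np}$. The second terms contribute at most $\sum_{c\ge1}\mathbb E|\sum_{i:c_i=c}s_i|\le\sqrt{kn}$. Thus $\mathbb E\operatorname{Rad}([n])\le H-\sqrt{2nR}$.

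Symmetrization gives the second expectation bound. Replacing one record changes $\operatorname{Rad}([n])$ by at most $2$, so McDiarmid's inequality gives its tail bound. Hoeffding's inequality gives the bound on $n_0$. ∎

**Proposition A.6.** *For $n\ge16$,*
$$
\mathbb E\,W(P,Q_{\hat\theta})\le3\,\mathrm{OPT}+\frac{16\Delta+320LpR^{3/2}}n+16\rho .
$$

*Proof.* *The mechanism rarely fails.* Let $U$ be a uniform subset of the inliers. By Proposition A.4 and Markov's inequality, with probability at least $1-4\rho$ over the data, at least three quarters of these subsets satisfy
$$
V(U)\ge e^\Delta\rho^{r_\Delta(U)}\ge\exp(\Delta/2-20kR^2).
$$
On the event of Lemma A.5, $\mathbb E_Ub(U)\le n_0+\operatorname{Rad}([n])\le2H$. So at least three quarters of these subsets satisfy $b(U)\le8H$.

At least half of the inlier subsets then have both properties. The total weight of sets in Step 3 is at least
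$$
2^{-n_0-1}\exp(\Delta/2-20kR^2-8H)\ge\exp(5kR^2-1)\ge\rho^{-2}.
$$
Hence $\bot$ is drawn with overall probability at most $4\rho+2\rho+\rho=7\rho$.

*The sampled set is representative.* Since $V\le e^\Delta$, the sets with $b(U)>\Delta$ have total weight at most $1$. Because $\bot$ has weight $1/\rho$, such a set is drawn with probability at most $\rho$. Let $\mathcal G$ be the event that Step 3 draws a set $U$ with $b(U)\le\Delta$. Then $\Pr[\mathcal G]\ge1-8\rho$.

Let $\xi=\|\mu_T-\frac n4P\|_{\mathcal F}$. By the triangle inequality,
$$
4\xi\le2\|2\mu_T-\mu_U\|_{\mathcal F}+b(U)+\|\mu_{[n]}-nP\|_{\mathcal F}.
$$
Given the data and $U$, the first norm has mean $\operatorname{Rad}(U)\le\operatorname{Rad}([n])$. By Lemma A.5,
$$
\mathbb E[\xi\mathbf 1_{\mathcal G}]\le(4H+\Delta)/4\le\Delta .
$$

*The selected generator is accurate.* Since $1\in\mathcal F$, we have $\big||T|-n/4\big|\le\xi$. Thus, for every $\theta$, the score $\|\mu_T-|T|Q_\theta\|_{\mathcal F}$ is within $2\xi$ of $\frac n4\|P-Q_\theta\|_{\mathcal F}$.

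By the Gibbs variational principle, the mean score under $A_T$ exceeds the minimum score by at most $2p/\beta$. Also $\|P-Q_\theta\|_{\mathcal F}\le W(P,Q_\theta)$. Therefore
$$
\mathbb E_{\hat\theta\sim A_T}\|P-Q_{\hat\theta}\|_{\mathcal F}\le\mathrm{OPT}+\frac{16\xi}n+\frac{8p}{\beta n}.
$$
Let $\theta^*$ attain $\mathrm{OPT}$. By the choice of $\mathcal F$, we have $W(Q_{\theta^*},Q_{\hat\theta})=\|Q_{\theta^*}-Q_{\hat\theta}\|_{\mathcal F}$, and so
$$
W(P,Q_{\hat\theta})\le2\,\mathrm{OPT}+\|P-Q_{\hat\theta}\|_{\mathcal F}.
$$
Take expectations on $\mathcal G$, and use $W\le2$ outside $\mathcal G$. ∎

*Proof of Theorem 4.1.* Privacy is Proposition A.1. The accuracy claim is trivial if $n<16$. Otherwise, substituting $\Delta$ into Proposition A.6 bounds the error above $3\,\mathrm{OPT}$ by
$$
O\!\left(\gamma+L\sqrt{\frac pn}+\sqrt{\frac{k+R}n}+\frac{kR^2+LpR^{3/2}}n\right).
$$
Since $W\le2$, the term $kR^2/n$ can be replaced by $O(R\sqrt{k/n})$. Finally, $n\asymp\epsilon m$. ∎

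For losses $\{f_\theta\}$, let $\mathcal F$ consist of the losses and the constant $1$, and use the score $\mu_Tf_\theta$ in (1). This score is $1$-Lipschitz in each record and is within $\xi$ of $\frac n4Pf_\theta$. The same proof then bounds $\mathbb E\,Pf_{\hat\theta}-\min_\theta Pf_\theta$ by the same error terms.

### A.5 Lower bound for all private mechanisms

*Proof of Proposition 4.2.* Let $\theta=(\theta_1,\dots,\theta_k)\in(\mathbb R^d)^k$. Draw $c$ uniformly from $[k]$ and $y\sim\mathcal N(\theta_c,I_d)$. Let $P_\theta$ be the law of the unit vector
$$
x=\Big(\frac{\mathbf e_c}{\sqrt2},\ \frac{\cos y}{\sqrt{2d}},\ \frac{\sin y}{\sqrt{2d}}\Big),
$$
where the functions act coordinatewise. This is an $(L,k,0)$-mixture.

Points with different labels are at distance at least $1$. So, for any unit vectors $u_c$, the function $\langle u_c,\sin y\rangle/(2\sqrt{2d})$ is $1$-Lipschitz on the support. Since $\mathbb E[\sin y\mid c]=e^{-1/2}\sin\theta_c$, this gives the first inequality below. Coupling the labels and Gaussians gives the second:
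$$
\frac1{5k\sqrt d}\sum_c\|\sin\theta_c-\sin\theta'_c\|\le W(P_\theta,P_{\theta'})\le\frac{\|\theta-\theta'\|}{\sqrt{kd}}. \tag{4}
$$

Put $\tau=\min\{1/4,\ k\sqrt d/(40\epsilon m)\}$ and draw $\theta\sim\mathcal N(0,\tau^2I)$. Let $\Theta$ be a $(\tau\sqrt{kd}/1000)$-net of the ball of radius $1000\tau\sqrt{kd}$, of size at most $e^{15kd}$. The generators are $\{P_{\theta'}:\theta'\in\Theta\}$. By (4) and the inequality $(s-a)_+\le s^2/(4a)$, we have $\mathbb E\,\mathrm{OPT}\le\tau/500$.

Given the output $\hat Q$, let $\hat\theta\in\Theta$ minimize $W(\hat Q,P_{\hat\theta})$. Then
$$
W(P_\theta,P_{\hat\theta})\le2W(P_\theta,\hat Q)+\mathrm{OPT}. \tag{5}
$$
Let $v_c$ be the unit vector along $\sin\hat\theta_c$, or a fixed unit vector if $\sin\hat\theta_c=0$.

By the formula for a Gaussian posterior mean, $\theta_c/\tau^2-\sum_{i:c_i=c}(y_i-\theta_c)$ has mean zero given all the pairs $(c_i,y_i)$. Writing $g_i=y_i-\theta_{c_i}$, we get
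$$
\sum_c\mathbb E\langle v_c,\theta_c\rangle=\tau^2\sum_{i=1}^m\mathbb E\langle v_{c_i},g_i\rangle .
$$
Let $v'$ be the result of running the mechanism with record $i$ redrawn independently. Then $\langle v'_{c_i},g_i\rangle$ is standard normal. Apply DP conditionally on both datasets to the positive and negative parts of the inner product, which are at most $\|g_i\|$. This gives
$$
\mathbb E\langle v_{c_i},g_i\rangle\le\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}+2\delta\sqrt d\le4\epsilon .
$$
Thus $\frac1k\sum_c\mathbb E\langle v_c,\theta_c\rangle\le0.1\,\tau\sqrt d$.

On the other hand, $\mathbb E\|\theta_c\|\ge\mathbb E\|\theta_c\|_1/\sqrt d\ge0.79\,\tau\sqrt d$. Since $|s-\sin s|\le|s|^3/6$ and $\tau\le1/4$, we also have $\mathbb E\|\theta_c-\sin\theta_c\|\le0.05\,\tau\sqrt d$. The triangle inequality gives $2\|\theta_c-\sin\hat\theta_c\|\ge\|\theta_c\|-\langle v_c,\theta_c\rangle$. Together,
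$$
\frac1k\sum_c\mathbb E\|\sin\theta_c-\sin\hat\theta_c\|\ge\frac{\tau\sqrt d}4 .
$$
By (4) and (5), $\mathbb E[W(P_\theta,\hat Q)-3\,\mathrm{OPT}]\ge\tau/60$. Some fixed $\theta$ attains this bound, and $\tau\asymp\min\{1,Lp/(\epsilon m)\}$. ∎

### A.6 Lower bound for a single mean embedding

*Proof of Proposition 4.3.* Gallager (1963) shows that there is a constant $c_0>0$ with the following property. For all large $d$ divisible by $6$, there is a matrix $M\in\{0,1\}^{(d/2)\times d}$, with three ones per column and six per row, such that every nonzero vector in its kernel modulo $2$ has at least $c_0d$ ones.

The row and column sums give $\|M\|_{op}\le\sqrt{18}$. Moreover, every nonzero $z\in\mathbb Z^d$ with $Mz=0$ satisfies $\|z\|^2\ge c_0d$. To see this, divide $z$ by the greatest common divisor of its entries and reduce modulo $2$.

Let $\alpha_0=10^{-4}$ and $\zeta=\alpha_0/4$. With $u$ uniform on $[0,1]^{d/2}$ and $g\sim\mathcal N(0,I_d)$, let $P_\theta$ be the law of
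$$
x=\frac{(\cos2\pi y,\ \sin2\pi y)}{\sqrt d},\qquad y=\theta+M^\top u+\zeta g\pmod1 .
$$

*Part 1.* We can obtain $u$ by applying the normal distribution function to Gaussian coordinates. So $P_\theta$ is an $O(d^{-1/2})$-Lipschitz image of a standard Gaussian. Rounding $\theta$ to a grid of spacing $1/s$ moves $P_\theta$ by at most $\pi/s$ in $W$. Apply Theorem 4.1 to this grid, with $k=1$, $\gamma=0$, $s\asymp1/\alpha$ and $p=d\log s$.

*Small balls.* We claim that, for every distribution $Q$,
$$
\Pr\nolimits_\theta[W(P_\theta,Q)\le\alpha_0]\le2^{-d}. \tag{6}
$$
Let $\Gamma=\{M^\top u\bmod1\}$, a subgroup of the torus. Suppose $P_\theta$ and $P_{\theta'}$ are both within $\alpha_0$ of $Q$. The torus distance from $y$ to $\theta'+\Gamma$ is a $(\sqrt d/4)$-Lipschitz function of $x$. Its mean under $P_{\theta'}$ is at most $\zeta\sqrt d$. Its mean under $P_\theta$ is at least $\operatorname{dist}(\theta-\theta',\Gamma)-\zeta\sqrt d$. Hence $\operatorname{dist}(\theta-\theta',\Gamma)\le\alpha_0\sqrt d$.

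A grid in $u$ covers $\Gamma$ by at most $(2/\alpha_0)^{d/2}$ balls of radius $3\alpha_0\sqrt d$. A ball of radius $4\alpha_0\sqrt d$ has volume at most $(17\alpha_0)^d$. For fixed $\theta'$, the possible $\theta$ therefore have volume at most $(17\sqrt{2\alpha_0})^d\le2^{-d}$. This proves (6).

*Part 2.* Let $P_*$ be the law of $x$ when $y$ is uniform on the torus. Let $F(y)$ be the density of $\mathcal N(\psi(x),4\sigma^2I)$ with respect to $\mathcal N(0,4\sigma^2I)$, viewed as an element of $L^2$ of the latter measure. Then $\|F(y)\|^2\le e^{1/(4\sigma^2)}\le e^{25}$. Expanding $F$ in a Fourier series on the torus gives
$$
P_\theta F-P_*F=\sum_{z\ne0:\ Mz=0}e^{-2\pi^2\zeta^2\|z\|^2}\,e^{2\pi\mathrm i\langle z,\theta\rangle}\,\hat F(z).
$$
By Parseval's identity,
$$
\mathbb E_\theta\|P_\theta F-P_*F\|^2\le e^{25-2c_1d},\qquad c_1=2\pi^2\zeta^2c_0 .
$$

Half of $\|P_\theta F-P_*F\|$ bounds the total variation distance between the laws of $\psi(x)+\mathcal N(0,4\sigma^2I)$ under $P_\theta$ and under $P_*$. Now replace the $m$ records one at a time. Adding the other, independent summands cannot increase total variation. So the laws of the released embedding under $P_\theta$ and $P_*$ are within $m\,e^{13-c_1d}$, on average over $\theta$.

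Under $P_*$, the output is independent of $\theta$. By (6), the success probability is at most $2^{-d}+m\,e^{13-c_1d}$. This proves Part 2 for small enough $c$.

*Part 3.* By group privacy, the output law of an $(\epsilon,0)$-DP mechanism on any dataset is at most $e^{\epsilon m}$ times its law on one fixed dataset. Apply (6). ∎
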